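# Condition number dependence in preconditioning for operator monotone functions of Hermitian and Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners of the form $h(P)$, with $P$ circulant, can reduce the number of iterations for systems $h(A)x=b$, but every iteration requires a product with $h(A)$. We ask whether the number of products with $A$ itself can be made independent of the condition number $\kappa$. Let $A$ and $P$ be spectrally equivalent Hermitian positive definite matrices, where $P$ is known and $A$ is accessed only through products. We work in exact arithmetic, and fix the equivalence constants and a sufficiently small relative tolerance in the energy norm. For $h(z)=z^s$ with $0<s<1$, the worst-case number of products is $\Theta(\log\kappa)$ for deterministic methods and lies between two positive powers of $\log\log\kappa$ for randomised methods. Thus randomisation gives an exponential saving, yet no method has bounded cost. We determine all positive operator monotone $h$ for which the cost is bounded at every tolerance. Finally, we show that the obstruction disappears for multilevel Toeplitz matrices that have a fixed integrable generating function and uniformly spectrally equivalent circulant preconditioners. For these matrices and every such $h$, tolerance $\epsilon$ is reached with $O(\log^3(2/\epsilon))$ Toeplitz and circulant products.

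## 1. Introduction

Circulant preconditioning for functions of matrices was proposed by Jin, Zhao, and Tam [16] for the optimal circulant preconditioner, and by Bai, Jin, and Yao [1] for the superoptimal one. Hon [14] proved clustering results for analytic functions of Hermitian Toeplitz matrices generated by positive functions in the Wiener class, and also considered the block case. That paper points to two difficulties. Fast products with $h(A)$ are generally unavailable, and it is unclear how far the approach extends beyond Toeplitz-related matrices.

Both difficulties concern the purpose of preconditioning. If $P$ is spectrally equivalent to $A$, then $Ax=b$ can be solved to a fixed tolerance with a number of products with $A$ that is independent of the condition number $\kappa$. If $h$ is positive and operator monotone, then $h(P)$ is spectrally equivalent to $h(A)$, so the *iteration count* for $h(A)x=b$ is bounded too. In this work we determine whether the *number of products with $A$* can be bounded. We allow arbitrary functions of $P$ to be used freely, since for a circulant matrix they can all be applied by fast Fourier transforms (FFTs).

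The standard approach replaces $1/h$ by a rational function and solves one shifted system per pole; see Hale, Higham, and Trefethen [13], Bonito and Pasciak [5], and, for Toeplitz matrices, Beckermann, Bisch, and Luce [3]. At a fixed relative tolerance this takes $O(\log\kappa)$ products. Polynomial and shift-and-invert preconditioners for matrix functions are studied in [12, 20]. Lower bounds for randomised methods without a preconditioner are proved in [6, 11].

Our main results show that, for fractional powers and a small fixed tolerance, the order $\log\kappa$ is optimal among deterministic methods, whereas the optimal randomised cost $Q^{\rm ran}$ satisfies
$$
c\,(\log\log\kappa)^{1/2}\le Q^{\rm ran}\le C\,(\log\log\kappa)^{C}
$$
for large $\kappa$. Here $C$ depends on the tolerance and on the equivalence constants. We also classify the positive operator monotone functions whose cost is bounded at every tolerance. They are those which, at each of $0$ and $\infty$, are either asymptotically proportional to $z$ or satisfy $zh'(z)/h(z)\to0$.

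The lower bounds concern unstructured matrices. For Toeplitz matrices with a fixed generating function, we prove that uniform spectral equivalence to circulant matrices forces a stronger property: distant parts of the spectrum of $P$ interact weakly. Many shifted systems can then share the same products. This gives a bounded number of FFTs at fixed tolerance, for any number of levels and every positive operator monotone $h$.

Several ingredients are adapted from other settings. The randomised method extends stochastic diagonal estimation [4]. Its logarithmic loss is that of triangular truncation, which also appears in Mathias's perturbation bound for the square root [17]. The lower bounds use a resisting oracle [18] and Assouad's method [24], with a distribution spread over all distance scales as in lower bounds for the greater-than problem [7]. The Toeplitz method combines probing [22] with exponential weights [10].

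## 2. Preliminary results on operator monotone functions

Throughout, $h:(0,\infty)\to(0,\infty)$ is operator monotone. Equivalently [21, Chapters 7 and 12],
$$
\frac1{h(\lambda)}=a+\int_{[0,\infty)}\frac{d\mu(t)}{\lambda+t},\qquad a\ge0,\quad \mu\ge0,\quad \int\frac{d\mu(t)}{1+t}<\infty. \tag{1}
$$
In particular, $h(\lambda)/\lambda$ is nonincreasing. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^*Mx$, and $\preceq$ for the positive semidefinite order.

**Definition 2.1.** Let $0<\rho,\epsilon<1$. An *instance* consists of a Hermitian positive definite matrix $P$ of any order with condition number at most $\kappa$, a vector $b\ne0$, and a Hermitian matrix $A$ such that
$$
(1-\rho)P\preceq A\preceq(1+\rho)P. \tag{2}
$$
A *method* knows $h,P,b,\rho,\epsilon$ and may perform any measurable computation exactly. It accesses $A$ only through adaptively chosen products $z\mapsto Az$. It succeeds if its output $x$ satisfies
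$$
\|x-h(A)^{-1}b\|_{h(A)}\le\epsilon\,\|h(A)^{-1}b\|_{h(A)}. \tag{3}
$$
Let $Q_h^{\rm det}(\kappa,\rho,\epsilon)$ be the least number of products with which a deterministic method succeeds on every instance. Define $Q_h^{\rm ran}(\kappa,\rho,\epsilon)$ similarly for randomised methods that succeed on every instance with probability at least $2/3$.

Any spectral equivalence takes the form (2) after rescaling $P$. Write
$$
A=P^{1/2}(I-E)P^{1/2},\qquad \|E\|\le\rho .
$$
A product with $A$ is equivalent to a product with $E$. Put
$$
F=F(E)=h(P)^{1/2}h(A)^{-1}h(P)^{1/2},\qquad v=h(P)^{-1/2}b,\qquad y=h(P)^{1/2}x,
$$
and
$$
u_t(\lambda)=\frac{\sqrt{\lambda h(\lambda)}}{\lambda+t},\qquad U_t=u_t(P),\qquad D_t=P(P+tI)^{-1}.
$$
By (1),
$$
\iota(\lambda):=\frac{\lambda h'(\lambda)}{h(\lambda)}=\int u_t(\lambda)^2\,d\mu(t)\le1 .
$$
The Cauchy–Schwarz inequality gives
$$
\Big\|\int U_tM_tU_t\,d\mu\Big\|\le\sup_t\|M_t\|\;\Big\|\int U_t^2\,d\mu\Big\| \tag{4}
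$$
for any matrices $M_t$. We also use (4) on subsets of $[0,\infty)$ and for finite sums.

**Lemma 2.2.** *We have*
$$
F=I+\int U_tE(I-D_tE)^{-1}U_t\,d\mu=I+\sum_{k\ge1}F_k,\qquad F_k=\int U_tE(D_tE)^{k-1}U_t\,d\mu, \tag{5}
$$
*with $\|F_k\|\le\|E\|^k$. The relative error in (3) lies between $1-\|E\|$ and $1+\|E\|$ times $\|y-Fv\|/\|v\|$. For $y=v$ it is at most $\|E\|$.*

**Proof.** Substitute
$$
(A+tI)^{-1}-(P+tI)^{-1}=(P+tI)^{-1}P^{1/2}E(I-D_tE)^{-1}P^{1/2}(P+tI)^{-1}
$$
into (1), and use (4). Operator monotonicity and the monotonicity of $h(\lambda)/\lambda$ give $\|F^{-1}-I\|\le\|E\|$. The remaining claims follow because the squared relative error is $(y-Fv)^*F^{-1}(y-Fv)/(v^*Fv)$. ∎

The next lemma is a standard type of quadrature estimate. We need nodes that do not depend on $h$. Write $R_t^{(m)}=\sum_{k=1}^mE(D_tE)^{k-1}$ for $1\le m\le\infty$.

**Lemma 2.3.** *Let the spectrum of $P$ lie in $[p,\kappa p]$ and let $0<\delta\le1/2$. There are nodes $t_j=p\tau_j$ and real weights $\mu_j$, $1\le j\le J$, such that for all $m$ and all Hermitian $E$ with $\|E\|\le\rho$,*
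$$
\Big\|\int U_tR_t^{(m)}U_t\,d\mu-\sum_j\mu_jU_{t_j}R_{t_j}^{(m)}U_{t_j}\Big\|\le\delta,\qquad \sum_j|\mu_j|U_{t_j}^2\preceq C\log(1/\delta)\,I .
$$
*The numbers $\tau_j$ depend only on $\kappa,\rho,\delta$. They satisfy $|\log\tau_j|\le C\log(\kappa/\delta)$ and $J\le C\log(\kappa/\delta)\log(1/\delta)$, where $C$ depends only on $\rho$.*

**Proof.** For $t\ge0$ and $\operatorname{Re}z\ge0$, write
$$
U_zR_z^{(m)}U_z=U_tN_t(z)U_t,\qquad N_t(z)=BR^{(m)}_zB,\qquad B=(P+tI)(P+zI)^{-1}.
$$
Since $\|D_z\|\le1$, we have $\|R_z^{(m)}\|\le(1-\rho)^{-1}$. Let $L=\lceil\log(C_1\kappa/\delta)\rceil$ with $C_1=C_1(\rho)$ large.

Discard the range $t>pe^L$, on which $\int U_t^2\,d\mu\preceq\kappa e^{-L}I$. For $t<pe^{-L}$, replace $N_t(t)$ by $N_t(pe^{-L})$, making an error $O(e^{-L})$.

For every other $t$, the point $\log(t/p)$ lies in one of $2L$ unit intervals. The function $\zeta\mapsto N_t(pe^\zeta)$ is analytic and bounded by a constant within distance $1$ of that interval. Interpolation at $O(\log(1/\delta))$ Chebyshev points of the interval therefore approximates $N_t(t)$ within $\delta/2$.

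The weights are the $\mu$-integrals of the Lagrange polynomials, together with the weight $\mu([0,pe^{-L}))$ at $pe^{-L}$. The first estimate follows from (4). The second follows from the bound on the Lebesgue constant, because $u_{t_j}\le e\,u_t$ for every node used at $t$. ∎

## 3. Main results

We first state two known theorems that are used in the randomised lower bound. Their constants are absolute.

**Theorem 3.1** [2, Theorem 3.1]. *If $X\in\mathbb R^{n\times n}$ has independent centred Gaussian entries with variances $S_{ij}$, then*
$$
(\mathbb E\|X\|)^2\le C\Big(\max_i\sum_jS_{ij}+\max_j\sum_iS_{ij}+\log n\,\max_{i,j}S_{ij}\Big).
$$

**Theorem 3.2** (weak type of the discrete Hilbert transform; see [15]). *For $a\in\ell^1(\mathbb Z)$ and $\tau>0$,*
$$
\#\Big\{i:\Big|\sum_{j\ne i}\frac{a_j}{j-i}\Big|>\tau\Big\}\le\frac C\tau\sum_j|a_j| .
$$

We now give the upper bounds. The deterministic one is the standard bound recalled in the introduction.

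**Theorem 3.3.** *Let $m$ be the least positive integer with $\rho^{m+1}\le(1-\rho)\epsilon/8$. For every positive operator monotone $h$ and every $\kappa\ge16$,*
$$
Q_h^{\rm det}(\kappa,\rho,\epsilon)\le C\log\kappa,\qquad Q_h^{\rm ran}(\kappa,\rho,\epsilon)\le C(\log\log\kappa)^{2m-2},
$$
*where $C$ depends only on $\rho$ and $\epsilon$.*

**Proof.** Assume $\|v\|=1$ and apply Lemma 2.3 with $\delta=\epsilon/8$. Put
$$
\widehat F_k=\sum_j\mu_jU_{t_j}E(D_{t_j}E)^{k-1}U_{t_j}.
$$
Then $\|F-I-\sum_{k\le m}\widehat F_k\|\le\epsilon/4$. By Lemma 2.2, it suffices to compute $\sum_{k\le m}\widehat F_kv$ within $\epsilon/4$. Direct evaluation takes $mJ=O(\log\kappa)$ products.

For the randomised method we separate the variables in $D_t$. Choose $L\ge2$ with $L=O(\log\kappa)$ such that $|\log(\lambda/t_j)|\le L$ for all $j$ and all eigenvalues $\lambda$ of $P$. Extend $\psi(\zeta)=(1+e^{-\zeta})^{-1}$ from $[-L,L]$ by reflection to a function of period $4L$. Over a period, $\int|\psi'|\le2$ and $\int|\psi'|^2\le1/2$. Its Fourier coefficients therefore satisfy $|\widehat\psi_l|\le1/(\pi|l|)$ and $\sum l^2|\widehat\psi_l|^2\le L$. Using the first bound for $0<|l|\le L$ and Cauchy–Schwarz for $|l|>L$, we obtain
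$$
\Gamma:=\sum_l|\widehat\psi_l|=O(\log L)=O(\log\log\kappa).
$$
Sample $l$ with probability $|\widehat\psi_l|/\Gamma$, and set $\xi=\pi l/(2L)$ and $\omega=\widehat\psi_l/|\widehat\psi_l|$. Then
$$
D_{t_j}=\Gamma\,\mathbb E\big[\omega\,t_j^{-\mathbf i\xi}P^{\mathbf i\xi}\big]\qquad\text{for every }j. \tag{6}
$$

Fix $k\le m$. Draw $k-1$ independent copies $(\xi_l,\omega_l)$ and independent real standard Gaussians $\gamma_1,\dots,\gamma_J$. Define
$$
V_j=|\mu_j|^{1/2}U_{t_j},\qquad \theta_j=\operatorname{sign}(\mu_j)\prod_{l<k}\omega_lt_j^{-\mathbf i\xi_l},\qquad M=EP^{\mathbf i\xi_1}E\cdots P^{\mathbf i\xi_{k-1}}E,
$$
$$
Y_k=\Gamma^{k-1}\Big(\sum_j\gamma_jV_j\Big)M\Big(\sum_j\gamma_j\theta_jV_j\Big)v .
$$
Computing $Y_k$ takes only $k$ products, and $\mathbb EY_k=\widehat F_kv$ by (6).

Let $w_{jl}=\theta_lV_jMV_lv$ and $B=\|\sum_jV_j^2\|$, so that $B=O(1)$. The Gaussian fourth moment formula and (4) give
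$$
\mathbb E_\gamma\Big\|\sum_{j,l}\gamma_j\gamma_lw_{jl}\Big\|^2\le\Big\|\sum_jw_{jj}\Big\|^2+2\sum_{j,l}\|w_{jl}\|^2\le3B^2\|M\|^2 .
$$
Hence $\mathbb E\|Y_k\|^2\le3B^2\Gamma^{2k-2}$. By Chebyshev's inequality, the average of $O((\log\log\kappa)^{2m-2})$ independent copies of $\sum_{k\le m}Y_k$ has error at most $\epsilon/4$ with probability at least $2/3$. ∎

To bound the randomised cost from below, we construct a matrix in which each row has more variance on one side of the diagonal than on the other. We show that a few products cannot reveal which side this is.

For $n\ge3$, put $\eta=1/\log n$ and
$$
H_{ij}=\frac{\eta}{j-i}\quad(j\neq i),\qquad H_{ii}=0,\qquad S^\sigma_{ij}=\frac1n+2|H_{ij}|+\sigma_iH_{ij},\qquad\sigma\in\{\pm1\}^n .
$$
Then
$$
\frac1n+|H_{ij}|\le S^\sigma_{ij}\le4\eta,\qquad \sum_jS_{ij}^\sigma\le13,\qquad\sum_iS^\sigma_{ij}\le13. \tag{7}
$$
Choose $\sigma$ uniformly. Given $\sigma$, let $X$ have independent real entries $X_{ij}\sim N(0,S_{ij}^\sigma)$.

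**Lemma 3.4.** *Suppose that a randomised procedure makes at most $q$ adaptive real products with each of $X$ and $X^T$ and returns $\widehat\sigma\in\{\pm1\}^n$. Let $i$ be uniform on $\{1,\dots,\lfloor n/2\rfloor\}$ and independent of everything else. If $\mathbb P(\widehat\sigma_i=\sigma_i)\ge0.6$, then $q\ge c\sqrt{\log n}$ for an absolute constant $c>0$.*

**Proof.** We may fix the internal randomness of the procedure, and necessarily $q\ge1$. It suffices to show that $\mathbb P(\widehat\sigma_i=\sigma_i)\le1/2+o(1)$ along any sequence with $\eta q^2\to0$. The symbols $O_P$ and $o_P$ refer to bounds in probability along this sequence.

*The likelihood ratio.* We may assume that the vectors multiplied by $X$ and by $X^T$ are the orthonormal columns of $n\times q$ matrices $Z$ and $W$, respectively. The procedure then observes the Frobenius products $\langle X,M\rangle$ for all $M$ in
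$$
\mathcal T=\{BZ^T+WG:\ B\in\mathbb R^{n\times q},\ G\in\mathbb R^{q\times n}\}.
$$
This space has dimension $r=2qn-q^2$, and its elements have rank at most $2q$.

By Gram–Schmidt orthogonalisation, the observations are equivalent to numbers $g_l=\langle X,M_l\rangle$, $1\le l\le r$. Here $(M_l)$ is an orthonormal basis of $\mathcal T$, and $M_l$ is determined by $g_1,\dots,g_{l-1}$. Identify the form
$$
\mathcal C(M,M')=\sum_{k,j}S^\sigma_{kj}M_{kj}M'_{kj}
$$
on $\mathcal T$ with its matrix in this basis. Given $\sigma$ and the preceding observations, $g_l$ has the same Gaussian law as if $M_1,\dots,M_l$ had been fixed beforehand. Multiplying these conditional densities gives
$$
p_\sigma(g)=(2\pi)^{-r/2}(\det\mathcal C)^{-1/2}\exp\big(-\tfrac12g^T\mathcal C^{-1}g\big).
$$
Let $\Lambda\in\mathcal T$ have coordinates $\mathcal C^{-1}g$. The quantity $\mathcal C(\Lambda,\Lambda)=g^T\mathcal C^{-1}g$ is the sum of the squares of the $r$ standardised innovations, so its mean is $r$.

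Let $\sigma'$ be $\sigma$ with its $i$th sign reversed, and let $\mathcal C'=\mathcal C+\mathcal D$ be the corresponding form. Thus
$$
\mathcal D(M,M')=-2\sigma_i\sum_jH_{ij}M_{ij}M'_{ij}.
$$
The identity $\mathcal C'^{-1}=\mathcal C^{-1}-\mathcal C^{-1}\mathcal D\mathcal C^{-1}+\mathcal C^{-1}\mathcal D\mathcal C'^{-1}\mathcal D\mathcal C^{-1}$ yields
$$
\ell:=\frac{p_{\sigma'}(g)}{p_\sigma(g)}=\Big(\frac{\det\mathcal C}{\det\mathcal C'}\Big)^{1/2}\exp\Big(\frac12\mathcal D(\Lambda,\Lambda)-\frac12\sup_{0\ne M\in\mathcal T}\frac{\mathcal D(\Lambda,M)^2}{\mathcal C'(M,M)}\Big). \tag{8}
$$
Given $\sigma$ and $g$, draw $\widetilde\Lambda\in\mathcal T$ with density proportional to $e^{-\mathcal C(M,M)/2}$. Then $\mathbb E\,\mathcal C(\widetilde\Lambda,\widetilde\Lambda)=r$, and
$$
(\det\mathcal C/\det\mathcal C')^{1/2}=\mathbb E_{\widetilde\Lambda}\exp\big(-\tfrac12\mathcal D(\widetilde\Lambda,\widetilde\Lambda)\big). \tag{9}
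$$
The index $i$ is independent of $(\sigma,Z,W,\Lambda,\widetilde\Lambda)$.

*Cancellation.* Put $H^{(i)}=\operatorname{diag}(H_{i1},\dots,H_{in})$. If the pair $V,V'$ is independent of $i$ and each matrix has at most $2q$ orthonormal columns, then
$$
\|V^TH^{(i)}V'\|_F=O_P(\eta q/n). \tag{10}
$$
Indeed, $V^TH^{(i)}V'=\sum_jH_{ij}a_j$, where $a_j$ is the outer product of the $j$th rows of $V$ and $V'$, and $\sum_j\|a_j\|_F\le2q$. Let $\Xi$ be an independent standard Gaussian matrix. Theorem 3.2, applied to the scalars $\langle\Xi,a_j\rangle$, gives $\langle\Xi,V^TH^{(i)}V'\rangle=O_P(\eta q/n)$. This variable is distributed as $\|V^TH^{(i)}V'\|_F$ times an independent standard Gaussian, which proves (10).

*The quadratic terms.* Markov's inequality gives $\sum_jS^\sigma_{ij}\Lambda_{ij}^2=O_P(q)$. Writing $\Lambda_i$ for the $i$th row, we obtain from (7) that
$$
\|\Lambda_i\|^2=O_P(qn),\qquad\sum_jH_{ij}^2\Lambda_{ij}^2=O_P(\eta q). \tag{11}
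$$
Let the columns of $V$ be an orthonormal basis of the row space of $\Lambda$. By (10) and (11),
$$
|\mathcal D(\Lambda,\Lambda)|\le2\|\Lambda_i\|^2\,\|V^TH^{(i)}V\|=O_P(\eta q^2).
$$
The same argument applies to $\widetilde\Lambda$. Hence the right side of (9) is at least $1-o_P(1)$.

*The supremum.* Every $M\in\mathcal T$ can be written as $BZ^T+WG$ with $GZ=0$. Then
$$
\|B\|_F^2+\|G\|_F^2=\|M\|_F^2\le n\,\mathcal C'(M,M).
$$
The $i$th row of $W$ satisfies $\|W_i\|^2=O_P(q/n)$. Consequently, uniformly in $M$,
$$
\begin{aligned}
\tfrac12|\mathcal D(\Lambda,M)|&\le\|\Lambda_i\|\,\|V^TH^{(i)}Z\|\,\|B\|_F+\Big(\sum_jH_{ij}^2\Lambda_{ij}^2\Big)^{1/2}\|W_i\|\,\|G\|_F\\
&\le O_P\big(\eta q^{3/2}+\eta^{1/2}q\big)\,\mathcal C'(M,M)^{1/2}.
\end{aligned}
$$

Substituting these estimates in (8) gives $\ell\ge1-o_P(1)$. Since $\sigma\mapsto\sigma'$ preserves the uniform distribution,
$$
\mathbb P(\widehat\sigma_i\ne\sigma_i)=\mathbb E\big[\ell\,\mathbf 1_{\{\widehat\sigma_i=\sigma_i\}}\big]\ge\mathbb P(\widehat\sigma_i=\sigma_i)-o(1),
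$$
as required. ∎

We next embed this problem in $h(A)x=b$. The terms $F_1$ and $F_2$ are governed by the kernels
$$
\phi(\lambda,\lambda')=\int u_t(\lambda)u_t(\lambda')\,d\mu,\qquad\phi(\lambda,\nu,\lambda')=\int u_t(\lambda)\frac{\nu}{\nu+t}u_t(\lambda')\,d\mu .
$$
They satisfy $0\le\phi(\lambda,\nu,\lambda')\le\phi(\lambda,\lambda')\le1$ and $\phi(\lambda,\lambda)=\iota(\lambda)$. By (1), for $\lambda\ne\lambda'$,
$$
\phi(\lambda,\lambda')=\sqrt{\frac{\lambda\lambda'}{h(\lambda)h(\lambda')}}\;\frac{h(\lambda)-h(\lambda')}{\lambda-\lambda'}. \tag{12}
$$

**Definition 3.5.** Positive numbers $\lambda_1,\dots,\lambda_n,\nu_1,\dots,\nu_n$ form $n$ *separated scales of strength* $\alpha>0$ for $h$ if, for every $i$,
$$
\phi(\lambda_i,\lambda_i)\ge\alpha,\qquad\sum_{k\ne i}\phi(\lambda_i,\lambda_k)\le\frac\alpha2,
$$
$$
\phi(\lambda_i,\nu_j,\lambda_i)\ge\alpha\quad(j>i),\qquad\phi(\lambda_i,\nu_j,\lambda_i)\le\frac\alpha4\quad(j<i).
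$$

**Theorem 3.6.** *Suppose that $h$ has $n$ separated scales of strength $\alpha$ in an interval $[p,\kappa p]$. There is an absolute constant $c>0$ such that the following hold.*

*(a) If $\epsilon<\alpha\rho/24$, then $Q_h^{\rm det}(\kappa,\rho,\epsilon)>n/2$.*

*(b) If $\epsilon\le c\alpha^2\rho^2$ and $n\ge n_0(\alpha)$, then $Q_h^{\rm ran}(\kappa,\rho,\epsilon)\ge c\sqrt{\log n}$.*

**Proof.** (a) Take $P=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $v=n^{-1/2}(1,\dots,1)^T$. Run a method with at most $n/2$ products on $E=0$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the vectors multiplied by $E$. The instance $E=\rho\Pi/2$ gives the same answers, and hence the same output $y$.

For this instance, $E(I-D_tE)^{-1}=E^{1/2}(I-E^{1/2}D_tE^{1/2})^{-1}E^{1/2}\succeq E$. The matrix $\Phi=[\phi(\lambda_i,\lambda_k)]$ satisfies $\Phi\succeq\alpha I/2$ by diagonal dominance. Therefore
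$$
v^*(F-I)v\ge v^*F_1v=\frac{\rho}{2n}\operatorname{tr}(\Phi\Pi)\ge\frac{\alpha\rho}8 .
$$
By Lemma 2.2, success on both instances gives $\|y-v\|\le\epsilon$ and $\|y-Fv\|\le2\epsilon$. Thus $3\epsilon\ge\alpha\rho/8$, a contradiction.

(b) By Theorem 3.1 and (7), there is an absolute $C_0\ge1$ such that $\mathbb P(\|X\|\le C_0)\ge0.99$. Set $\delta=\sqrt\alpha\,\rho/(20C_0^2)$ and
$$
P=\operatorname{diag}(\lambda_1,\dots,\lambda_n,\nu_1,\dots,\nu_n),\qquad E=\delta\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad v=\frac1{\sqrt n}\begin{bmatrix}\mathbf 1\\0\end{bmatrix}.
$$
If $\|X\|\le C_0$, this is an instance with $\|E\|\le\rho/20$. A complex product with $E$ is simulated by two real products with each of $X$ and $X^T$. Run a method using $q$ products, stopping it after $q$ products on inadmissible inputs as well.

The first $n$ entries of $F_kv$ vanish for odd $k$. For $i\le n$,
$$
(F_2v)_i=\frac{\delta^2}{\sqrt n}\,\zeta_i,\qquad\zeta_i=\sum_{j,k}\phi(\lambda_i,\nu_j,\lambda_k)X_{ij}X_{kj}.
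$$
Given $\sigma$, the mean of $\zeta_i$ is $e_i+\sigma_id_i$, where $e_i$ is known and does not depend on $\sigma$. For $i\le n/2$ and large $n$,
$$
d_i=\sum_j\phi(\lambda_i,\nu_j,\lambda_i)H_{ij}\ge\eta\Big(\alpha\log\frac n2-\frac\alpha4(1+\log n)\Big)\ge\frac\alpha2 .
$$
The summands of $\zeta_i$ are conditionally uncorrelated, so (7) gives
$$
\operatorname{Var}(\zeta_i\mid\sigma)\le2\sum_k\phi(\lambda_i,\lambda_k)^2\sum_jS^\sigma_{ij}S^\sigma_{kj}=O(\eta). \tag{13}
$$

From the output $y$, form $\widehat\zeta_i=\delta^{-2}(\sqrt n\operatorname{Re}y_i-1)$ and $\widehat\sigma_i=\operatorname{sign}(\widehat\zeta_i-e_i)$, breaking ties arbitrarily. With probability at least $0.66$, we have $\|X\|\le C_0$ and the method succeeds. On this event Lemma 2.2 gives
$$
\Big(\frac1n\sum_{i\le n}|\widehat\zeta_i-\zeta_i|^2\Big)^{1/2}\le\frac{2\epsilon+2(C_0\delta)^4}{\delta^2}\le\frac\alpha{100},
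$$
provided that $\epsilon\le\alpha\delta^2/400$. This holds when $c$ is small enough. At most $n/625$ indices then have $|\widehat\zeta_i-\zeta_i|\ge\alpha/4$.

For the random index of Lemma 3.4, Chebyshev's inequality and (13) now give
$$
\mathbb P(\widehat\sigma_i=\sigma_i)\ge0.66-0.01-O(\eta/\alpha^2)\ge0.6
$$
when $n\ge n_0(\alpha)$. Lemma 3.4, with $2q$ in place of $q$, completes the proof. ∎

We can now describe the cost of fractional powers.

**Corollary 3.7.** *Let $h(z)=z^s$ with $0<s<1$. There is $c_s>0$ such that the following hold for fixed $\rho$ and $\epsilon$ as $\kappa\to\infty$, with $m$ as in Theorem 3.3.*

*(a) If $\epsilon\ge\rho$, then $Q_h^{\rm det}=0$. If $\epsilon\le c_s\rho$, then $Q_h^{\rm det}=\Theta(\log\kappa)$.*

*(b) If $\epsilon\ge8\rho^2/(1-\rho)$, then $Q_h^{\rm ran}=O(1)$. If $\epsilon\le c_s\rho^2$, then*
$$
Q_h^{\rm ran}=\Omega\big((\log\log\kappa)^{1/2}\big)\qquad\text{and}\qquad Q_h^{\rm ran}=O\big((\log\log\kappa)^{2m-2}\big).
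$$

**Proof.** The upper bounds are contained in Lemma 2.2 and Theorem 3.3. For the lower bounds, note that $d\mu=\pi^{-1}\sin(\pi s)\,t^{-s}dt$ and $\iota\equiv s$. By (12),
$$
\phi(\lambda,e^\zeta\lambda)=\frac{\sinh(s\zeta/2)}{\sinh(\zeta/2)}\le e^{-(1-s)|\zeta|/2}.
$$
Also, $\phi(\lambda,\nu,\lambda)$ is a function of $\nu/\lambda$ that increases from $0$ to $s$. For a sufficiently large $R=R(s)$, the numbers $\lambda_i=\nu_i=R^i$ therefore form separated scales of strength $s/2$. Apply Theorem 3.6 with $n=\lfloor\log\kappa/\log R\rfloor$. ∎

**Corollary 3.8.** *Let $h$ be positive and operator monotone, and fix $0<\rho<1$. The following are equivalent.*

*(i) $\sup_\kappa Q_h^{\rm det}(\kappa,\rho,\epsilon)<\infty$ for every $\epsilon$.*

*(ii) $\sup_\kappa Q_h^{\rm ran}(\kappa,\rho,\epsilon)<\infty$ for every $\epsilon$.*

*(iii) At each of the endpoints $0$ and $\infty$, either $h(\lambda)/\lambda$ has a finite positive limit or $\lambda h'(\lambda)/h(\lambda)\to0$.*

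**Proof.** Clearly (i) implies (ii).

Assume (iii). We claim that
$$
\sup_{\lambda>0}\int_{(0,1/T)\cup(T,\infty)}u_t(\lambda)^2\,d\mu(t)\longrightarrow0\qquad(T\to\infty). \tag{14}
$$
For $\lambda$ in a compact subset of $(0,\infty)$, the integrand has the integrable majorant $C/(1+t)$. The same majorant works for $\lambda\le1$ if $h(\lambda)/\lambda$ is bounded at $0$. If $h(\lambda)/\lambda$ has a positive limit at $\infty$, then $\mu$ is finite by (1), and $h(1)$ is a majorant for $\lambda\ge1$. Near an endpoint at which $\iota\to0$, the whole integral is small. This proves (14).

By (4) and (14), we may restrict (5) to $\{0\}\cup[1/T,T]$, with $T$ independent of $P$. Keep $0$ as a node, interpolate on $[1/T,T]$ as in Lemma 2.3, and truncate the series. The number of products is then independent of $\kappa$, which gives (i).

Now suppose that (iii) fails at an endpoint. There are $\alpha>0$ and a sequence tending to that endpoint on which $\iota\ge2\alpha$. We choose all the $\lambda_i$ from this sequence.

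If the endpoint is $\infty$, then $h(\lambda)/\lambda\to0$. For fixed $\lambda'$ and $\nu$, both $\phi(\lambda,\lambda')$ and $\phi(\lambda,\nu,\lambda)$ tend to $0$ as $\lambda\to\infty$, by (12) and the bound $u_t(\lambda)^2\le h(\lambda)/\lambda$. For fixed $\lambda$, we have $\phi(\lambda,\nu,\lambda)\to\iota(\lambda)$ as $\nu\to\infty$. Choose $\nu_1,\lambda_1,\nu_2,\lambda_2,\dots$ successively large enough.

If the endpoint is $0$, then $\lambda/h(\lambda)\to0$, so $\mu(\{0\})=0$. Hence $\phi(\lambda,\nu,\lambda)\to0$ as $\nu\to0$. By (12), $\phi(\lambda,\lambda')\to0$ as $\lambda\to0$. Moreover,
$$
\iota(\lambda)-\phi(\lambda,\nu,\lambda)=\int\frac{t}{\nu+t}\,u_t(\lambda)^2\,d\mu\le\frac\lambda\nu .
$$
Choose $\nu_n,\lambda_n,\nu_{n-1},\lambda_{n-1},\dots$ successively small enough.

In both cases we obtain $n$ separated scales of strength $\alpha$ for every $n$. Theorem 3.6(b) shows that (ii) fails. ∎

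**Remark.** Conjugation by the Fourier matrix makes the preconditioners in Theorem 3.6 circulant. The lower bounds therefore hold even if $P$ is required to be circulant, as long as $A$ is unrestricted.

## 4. Extension to Toeplitz and multilevel Toeplitz matrices

The matrices in Theorem 3.6 couple eigenvalues of $P$ of very different sizes. In this section we show that the cost is bounded when this coupling decays, and that Toeplitz structure forces such decay. For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projector of $P$ for $[e^j,e^{j+1})$.

**Theorem 4.1.** *Suppose that (2) holds and that, for known constants $M,\gamma>0$,*
$$
\|\Pi_jE\Pi_k\|\le Me^{-\gamma|j-k|}\qquad(j,k\in\mathbb Z). \tag{15}
$$
*For every positive operator monotone $h$, a deterministic method achieves (3) with $O(\log^3(2/\epsilon))$ vector additions and products with $A$ or with functions of $P$. The constant depends only on $\rho$, $M$, and $\gamma$.*

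**Proof.** Partition $\mathbb Z$ into windows of $4T$ consecutive integers, and let $w(j)$ be the distance from $j$ to the nearer endpoint of its window. Every integer has $w(j)\ge T$ either for this partition or for its translate by $2T$. After splitting $v$ into two orthogonal parts, we may therefore assume that $\|v\|=1$ and that $\Pi_jv=0$ whenever $w(j)<T$.

Let $E_0$ be the block diagonal part of $E$ with respect to the windows, and put $\Omega=\sum_je^{\theta w(j)}\Pi_j$ with $0<\theta<\gamma$. We have $|w(j)-w(k)|\le|j-k|$, and $w(k)\le|j-k|$ if $j$ and $k$ lie in different windows. Summing the norms of the block diagonals gives
$$
\|\Omega^{-1}E\Omega-E\|\le M\sum_{l\in\mathbb Z}e^{-\gamma|l|}(e^{\theta|l|}-1),\qquad\|(E-E_0)\Omega\|\le M\sum_{l\in\mathbb Z}e^{-(\gamma-\theta)|l|}.
$$
Fix $\theta$ so that the first bound is at most $(1-\rho)/2$. Taking a block diagonal part does not increase the norm, so $\|\Omega^{-1}E_0\Omega\|\le(1+\rho)/2$. For any function $D$ of $P$ with $0\preceq D\preceq I$, the matrix
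$$
\big[E(I-DE)^{-1}-E_0(I-DE_0)^{-1}\big]\Omega=(I-ED)^{-1}(E-E_0)\Omega\,(I-D\Omega^{-1}E_0\Omega)^{-1} \tag{16}
$$
therefore has norm bounded by a constant.

Apply Lemma 2.3 to $E_0$ on each window, with $\kappa=e^{4T}$ and $m=\infty$. The number $J$ is the same on all windows. Combining their $j$th terms gives $\|F(E_0)-G(E_0)\|\le\delta$, where
$$
G(E)=I+\sum_{j=1}^JV_j\Theta_jE(I-\Delta_jE)^{-1}V_j .
$$
Here $V_j$, $\Theta_j$, and $\Delta_j$ are the functions of $P$ that equal $|\mu_j|^{1/2}U_{t_j}$, $\operatorname{sign}(\mu_j)I$, and $D_{t_j}$ on each window, using the nodes and weights of that window. In particular, $\sum_jV_j^2\preceq C\log(1/\delta)I$.

Since $\Omega$ commutes with all functions of $P$, equations (4) and (16) give
$$
\|(F(E)-F(E_0))\Omega\|+\|(G(E)-G(E_0))\Omega\|\le C\log(1/\delta).
$$
As $\|\Omega^{-1}v\|\le e^{-\theta T}$, it follows that
$$
\|F(E)v-G(E)v\|\le\delta+Ce^{-\theta T}\log(1/\delta).
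$$
Take $\delta=\epsilon/12$ and $T=O(\log(1/\delta))$ so that this is at most $2\delta$. Then $J=O(\log^2(1/\delta))$. Truncating each Neumann series after $O(\log(1/\delta))$ terms evaluates $G(E)v$ within $\delta$. The two parts of $v$ together contribute an error of at most $\epsilon/2$, and Lemma 2.2 gives (3). ∎

Let $\mathbf n=(n_1,\dots,n_d)$ and $N=n_1\cdots n_d$. For an integrable $w\ge0$ on $[-\pi,\pi]^d$, let $A_{\mathbf n}[w]$ be the $d$-level Toeplitz matrix generated by $w$. The case $d=2$ is that of block Toeplitz matrices with Toeplitz blocks. If $p_x$ is the trigonometric polynomial with coefficient vector $x$, then
$$
x^*A_{\mathbf n}[w]x=\|p_x\|_w^2:=(2\pi)^{-d}\int|p_x|^2w .
$$
The optimal circulant preconditioner $c(A)$ [8] is the average of $Z^*AZ$ over all multilevel cyclic shifts $Z$. The eigenvalues of $c(A_{\mathbf n}[w])$ are the values of the Fejér mean $\mathcal K_{\mathbf n}w$ on the Fourier grid. For positive definite $A$, the superoptimal circulant preconditioner is $c(A^2)c(A)^{-1}$ [23].

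In one variable, let $p_+$ be the part of a trigonometric polynomial $p$ with nonnegative frequencies. Let $\mathcal W(K)$ be the set of integrable $w\ge0$ such that $\|p_+\|_w^2\le K\|p\|_w^2$ for all $p$.

**Theorem 4.2** [9, 15, 19]. *The nonzero elements of $\bigcup_K\mathcal W(K)$ are exactly the Muckenhoupt $A_2$ weights, and $K$ and the $A_2$ constant control each other. For each $K$ there are $\beta\in(0,1)$ and $K'$ with the following property. If $0\ne w\in\mathcal W(K)$, then $w^{1+\beta}\in\mathcal W(K')$, and the product of the Poisson integrals of $w$ and $1/w$ is at most $K'$ throughout the unit disc.*

**Theorem 4.3.** *Let $f\ge0$ be integrable on $[-\pi,\pi]^d$. Suppose that, for a fixed $\rho<1$ and all $\mathbf n$ with sufficiently large entries, $A_{\mathbf n}=A_{\mathbf n}[f]$ satisfies (2) with a positive definite $d$-level circulant matrix $P_{\mathbf n}$. Then (15) holds for these $\mathbf n$, with $M$ and $\gamma$ depending only on $\rho$ and $d$.*

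*Consequently, for every positive operator monotone $h$, the system $h(A_{\mathbf n})x=b$ can be solved to the accuracy (3) deterministically in*
$$
O\big(N\log N\,\log^3(2/\epsilon)\big)
$$
*operations, given the values of $h$ on the spectrum of $P_{\mathbf n}$ and the scalar quadrature weights. The constant depends only on $\rho$ and $d$.*

**Proof.** Put $K=(1+\rho)/(1-\rho)$. Every cyclic shift $Z$ is unitary and commutes with $P_{\mathbf n}$, so $\|Zx\|_{A_{\mathbf n}}^2\le K\|x\|^2_{A_{\mathbf n}}$.

Let $p=p_++p_-$ be a trigonometric polynomial in $\vartheta_1,\dots,\vartheta_d$, split according to the sign of its first frequency. For large $\mathbf n$, a modulation of $p$ equals some $p_x$. A cyclic shift in the first level turns it into a modulation of $p_++e^{\mathbf in_1\vartheta_1}p_-$. Letting $n_1\to\infty$ and using the Riemann–Lebesgue lemma gives
$$
\|p_+\|_f^2+\|p_-\|_f^2\le K\|p\|_f^2 .
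$$
Take $p=p_1(\vartheta_1)p_2(\vartheta_2,\dots,\vartheta_d)$, where $|p_2|^2$ runs through the translated Fejér kernels and $p_1$ through the polynomials with complex rational coefficients. It follows that almost every section of $f$ in the first variable belongs to $\mathcal W(K)$. The same holds in each variable. By Theorem 4.2, almost every section of $f^{1+\beta}$ belongs to $\mathcal W(K')$.

The Fejér kernel of order $n$ is at most a constant times the Poisson kernel at radius $1-1/n$. For $0\neq w\in\mathcal W(K)$, Theorem 4.2 applied to $w^{1+\beta}$ and Jensen's inequality therefore give
$$
\mathcal K_n(w^{1+\beta})\le\frac{C}{\mathcal K_n(w^{-1-\beta})}\le C(\mathcal K_nw)^{1+\beta}. \tag{17}
$$
The inequality defining $\mathcal W(K)$ is linear in $w$, so it survives averaging in the other variables. We may thus apply (17) one variable at a time. This shows that $f^{1+\beta}$ is integrable and that
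$$
c(A_{\mathbf n}[f^{1+\beta}])\preceq C\,c(A_{\mathbf n})^{1+\beta}\preceq C'P_{\mathbf n}^{1+\beta}. \tag{18}
$$
The last step uses $c(A_{\mathbf n})\preceq(1+\rho)P_{\mathbf n}$ and the fact that circulant matrices commute.

A cyclic shift in one level cuts $p_x$ into two frequency ranges and multiplies each part by a unimodular function. If almost all sections of $w$ lie in $\mathcal W(K')$, then all multilevel cyclic shifts and their inverses are therefore uniformly bounded in $\|\cdot\|_w$. Averaging over the shifts gives
$$
C^{-1}c(A_{\mathbf n}[w])\preceq A_{\mathbf n}[w]\preceq C\,c(A_{\mathbf n}[w]). \tag{19}
$$
By (18) and (19), $A_{\mathbf n}[f^{1+\beta}]\preceq CP_{\mathbf n}^{1+\beta}$.

Finally, let $j<k$, and let $x$ and $x'$ be unit vectors in the ranges of $\Pi_j$ and $\Pi_k$. The Cauchy–Schwarz and Jensen inequalities give
$$
|x^*A_{\mathbf n}x'|\le\|p_x\|_{f^{1+\beta}}\|p_{x'}\|_{f^{1-\beta}}\le\|p_x\|_{f^{1+\beta}}\|p_{x'}\|_f^{1-\beta}\le Ce^{(1+\beta)j/2+(1-\beta)k/2}.
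$$
Hence $\|\Pi_jE\Pi_k\|\le Ce^{-\beta(k-j)/2}$, which proves (15). Each operation in Theorem 4.1 costs $O(N\log N)$ by FFTs. ∎

**Corollary 4.4.** *Let $f\geq 0$ be integrable. If $f$ is an $A_2$ weight in each variable, uniformly in the others, then Theorem 4.3 applies to a fixed multiple of the optimal circulant preconditioner. If $f^2$ has this property, then it also applies to a fixed multiple of the superoptimal circulant preconditioner.*

**Proof.** The first claim is (19) with $w=f$. Under the second hypothesis, $f$ satisfies the first one by Jensen's inequality. The argument for (17), with $\beta=1$, shows that a partial Fejér mean of $f^2$ is comparable to the square of that of $f$. This square therefore satisfies the same hypothesis in the remaining variables. Iteration gives $\mathcal K_{\mathbf n}(f^2)\le C(\mathcal K_{\mathbf n}f)^2$, and so
$$
c(A_{\mathbf n})^2\preceq c(A_{\mathbf n}^2)\preceq c(A_{\mathbf n}[f^2])\preceq C\,c(A_{\mathbf n})^2 .
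$$
Thus the two preconditioners are uniformly spectrally equivalent. ∎

## 5. Examples

**Example 5.1.** Let $h(z)=\sqrt z$, $\rho=10^{-3}$, and $\epsilon=10^{-5}$. Then $m=1$ in Theorem 3.3, and Theorem 3.6(a) applies with $\alpha=1/4$. The randomised cost is bounded, while the deterministic cost is $\Theta(\log\kappa)$. For the same $\rho$ and a sufficiently small fixed $\epsilon$, the randomised cost is unbounded too.

**Example 5.2.** The function $\log(1+z)$ satisfies condition (iii) of Corollary 3.8, so its cost is bounded at every tolerance. The operator monotone function $z/\log(1+z)$ violates (iii) at infinity, although it differs from $z$ only by a logarithmic factor.

**Example 5.3.** Let $f(\vartheta)=\prod_{k=1}^d|\vartheta_k|^{a_k}$. Corollary 4.4 covers the optimal circulant preconditioner if all $|a_k|<1$, and the superoptimal one if all $|a_k|<1/2$. Unless all $a_k$ vanish, the condition numbers of $A_{\mathbf n}$ are unbounded. Nevertheless, for $0<s<1$, the system $A_{\mathbf n}^sx=b$ is solved to a fixed tolerance with a bounded number of FFTs.

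## 6. Conclusions

For fractional powers, a spectrally equivalent preconditioner bounds the iteration count but not the worst-case number of products with the underlying matrix. At a small fixed tolerance this number is of order $\log\kappa$ for deterministic methods, and it lies between two positive powers of $\log\log\kappa$ for randomised methods. We have identified all positive operator monotone functions whose cost is bounded at every tolerance. For multilevel Toeplitz matrices with a fixed generating function, uniform spectral equivalence to circulant matrices is enough to give bounded cost for every positive operator monotone function.

We have not determined the exact power of $\log\log\kappa$, or whether it must grow as the tolerance decreases. The randomised upper bound is asymptotic, and we do not claim that it is competitive at practical condition numbers. Theorem 4.3 also leaves open the case of circulant preconditioners that give clustering without spectral equivalence.
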